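# Conditional Independence Characterizes the Matrix Normal Graphical Model

Claude

*Autonomous unpublished manuscript*

Graphical models for matrix-variate data usually assume a normal distribution with a Kronecker product covariance. In this article, we show that both assumptions follow from the way in which the graph is read. We consider any class of random matrices that admits conditionally independent copies of rows, and in which the graph of the rows is also valid within each column. Under positivity, smoothness, and nondegeneracy conditions, every member of such a class is matrix normal after monotone transformations of its entries. No moment, linearity, or invariance condition is imposed. For entries in arbitrary state spaces, we determine all positive, nondegenerate solutions: each consists of a separable Gaussian array and an independent array with independent columns. In particular, such models for binary or count data allow no dependence between columns. Under completeness, it suffices to examine two explicit matrices.

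KEY WORDS: Conditional independence; Darmois–Skitovich theorem; Markov combination; Matrix-variate normal distribution; Separability.

## 1. INTRODUCTION

When a graph is fitted to the rows of a data matrix, it is ordinarily taken to describe each column as well. Two applications in Leng and Tang (2012) illustrate this reading.

- Implied volatilities are recorded by company and by expiration date. A missing edge between two companies should mean that they are conditionally independent, whether one follows all the dates or only the 30-day options.
- Agricultural exports are recorded by region and by item. The graph of the regions should remain valid for an analyst who has only the data on wheat.

Conditional independence is generally lost when conditioning variables are discarded, so this reading needs a justification. The sparse matrix graphical model (SMGM) of Leng and Tang supplies one by assuming that the $p\times q$ matrix $\mathbf X$ satisfies

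$$\operatorname{vec}(\mathbf X)\sim N_{pq}(\mathbf 0,\boldsymbol\Psi\otimes\boldsymbol\Sigma).\tag{1}$$

The zeros of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ then give both the graph of the rows and the graph within every column.

Estimation under (1) has been studied extensively; see also Yin and Li (2012), Zhou (2014), Franks et al. (2021), and Kim and Park (2026). Normality and separability are restrictive, however, and one would like to remove them. Ning and Liu (2013) allowed unknown monotone transformations of the entries, which preserves the reading above. The Kronecker sum model of Kalaitzis et al. (2013) relinquishes separability, but its row graph need not hold within a column. For vector data, the Hammersley–Clifford theorem provides an infinite-dimensional family of dependence structures on each graph with an edge (Lauritzen 1996). It is natural to ask for the corresponding family for matrix data.

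In this article, we answer that question for classes of distributions. We require that the row graph hold within each column, and that the class admit conditionally independent copies of rows. For smooth, nondegenerate, real-valued data, the only solutions are (1) and its entrywise transformations. Thus the model of Ning and Liu (2013) cannot be enlarged. We also find the solutions in general state spaces, and conclude that there is no counterpart for positive discrete distributions with dependent columns.

The closest earlier result is due to O'Hagan (1998), who characterized separable covariances by the vanishing of certain partial covariances. That is a second-order statement, and it concerns conditional independence only once normality is assumed. Dawid (1981) and Aldous (1981) obtained matrix distributions from rotational invariance. Geiger and Heckerman (2002) characterized the normal-Wishart prior by independence of parameters in a Gaussian model. All of these begin with a linear structure. Here the linear structure has to be constructed, and to our knowledge no previous result derives matrix normality from conditional independence. A combinatorial analog is the theorem of Bérczi et al. (2025) that connected matroids admitting certain iterated tensor products are representable over a skew field.

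Section 2 formulates the two requirements and outlines the argument. Section 3 states the results, and Section 4 examines the conditions through examples. Section 5 concludes, and the Appendix contains the proofs.

## 2. METHOD

Let $p,q\ge2$, and let each entry $X_{ij}$ take values in a standard Borel space. For a set $R$ of rows, write $X_R$ for those rows and $X_{R,j}$ for their entries in column $j$. The whole column is $X_{\cdot j}$. The *row graph* joins $i$ and $k$ unless $X_i$ and $X_k$ are independent given all other rows. The same definition, applied to $X_{\cdot j}$, gives the graph within column $j$. We call $\mathbf X$ *columnwise Markov* if the graph within each column is a subgraph of the row graph.

To *duplicate* $\mathbf X$ over a nonempty set $R$ is to adjoin new rows $X'_{R^c}$ such that, given $X_R$, the blocks $X_{R^c}$ and $X'_{R^c}$ are independent and identically distributed (iid). This is the Markov combination of a distribution with itself (Dawid and Lauritzen 1993). It is also the copy construction of Zhang and Yeung (1998), studied as self-adhesivity by Matúš (2007) and Boege (2023).

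We call a class of distributions of matrices with $q$ columns *coherent* if it meets the following requirements.

C1. The class is closed under duplication.

C2. Every member is columnwise Markov.

A matrix is coherent if its distribution belongs to a coherent class. Equivalently, every matrix obtained from it by finitely many duplications, which we call an *extension*, is columnwise Markov.

Requirement C2 is the reading of the graph described in Section 1. Requirement C1 is a special case of the operation that assembles a decomposable graphical model from its margins. The matrix normal class meets both, because duplication enlarges $\boldsymbol\Sigma$ and leaves $\boldsymbol\Psi$ unchanged. With one column, the requirements would exclude no distribution at all.

Our argument has four steps.

1. Duplication turns C2 into the property that a column and a set of rows are independent given their intersection:
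$$X_{\cdot j}\perp\!\!\!\perp X_R\mid X_{R,j}.\tag{2}$$
2. Applying (2) to many copies of rows produces, for each column, a $\sigma$-field of residuals that is independent of that column.
3. The log-likelihood ratios of a row given the other rows span a linear space. For each $j$, every element is the sum of a function of column $j$ and an independent residual. This defines $q$ projections on the space.
4. The part of the space on which the projections fail to commute is Gaussian. The remaining part has independent columns.

The last step is a theorem of Darmois–Skitovich type (Ghurye and Olkin 1962; Kagan, Linnik, and Rao 1973). Courtade (2024) proved such a decomposition for orthogonal projections in finite dimension, and Zhao (2026) treated Hilbert spaces. Our space has no given inner product or moments, so we prove the version needed. Factorized likelihood ratios also underlie the nonlinear independent component analysis of Hyvärinen and Morioka (2017), where Gaussian-like dependence is the exceptional case.

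## 3. CHARACTERIZATION

We use the following conditions. The last two are needed only for Theorem 2.

A1. The distribution of $\mathbf X$ and the product of the distributions of its entries are mutually absolutely continuous.

A2. Each $X_{ij}$ is almost surely determined by the conditional distribution, given $X_{ij}$, of the other entries in its column.

A3. The entries are real, and each column has a positive, continuously differentiable density on a product of open intervals.

A4. No row and no column can be divided into two independent nonempty groups of entries.

Condition A1 is the positivity assumption of the Hammersley–Clifford theorem. Condition A2 says that different values of an entry carry different information about its column. For a binary entry, it says only that the entry is not independent of the rest of the column. All four conditions hold for an SMGM whose two graphs are connected.

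Our first theorem gives the solutions in arbitrary state spaces.

**Theorem 1.** [Structure] Under Conditions A1 and A2, $\mathbf X$ is coherent if and only if there are random elements $G_{ij}$ and $N_{ij}$ with the following properties.

(i) Up to null sets, $\sigma(X_{ij})=\sigma(G_{ij},N_{ij})$.

(ii) The array $\mathbf G=(G_{ij})$ and the columns $N_{\cdot1},\dots,N_{\cdot q}$ are mutually independent.

(iii) Each $G_{ij}$ is an empty, finite, or infinite sequence of independent standard normal variables. The array $\mathbf G$ is jointly Gaussian, and for all $i,k,j,l$,
$$\operatorname{cov}(G_{ij},G_{kl})=\operatorname{cov}(G_{ij},G_{kj})\operatorname{cov}(G_{kj},G_{kl}).\tag{3}$$

Equation (3) is the block form of O'Hagan's separability condition. The theorem says that all dependence between columns is carried by Gaussian variables, and that these variables are functions of the observed entries. A function of a variable with an atom cannot be standard normal, which gives the following consequence.

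**Corollary 1.** [Discrete data] Let $\mathbf X$ be coherent and satisfy Conditions A1 and A2. An entry whose distribution has an atom is independent of the submatrix formed by the other columns. If every entry has an atom, the columns are mutually independent.

The corollary covers binary, categorical, count, censored, and zero-inflated data, however the model is parameterized. For smooth real-valued data, the Gaussian part is the whole matrix.

**Theorem 2.** [Matrix normality] Under Conditions A1–A4, $\mathbf X$ is coherent if and only if there are strictly monotone, continuously differentiable functions $g_{ij}$ and positive definite correlation matrices $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ such that the matrix $(g_{ij}(X_{ij}))$ has distribution (1).

We emphasize that the columns are not assumed to share any parameter. The common precision matrix $\boldsymbol\Omega$, which allows the SMGM to pool information across columns, is part of the conclusion. Moreover, C1 and C2 concern only the graph of the rows, while the conclusion is symmetric in rows and columns.

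The definition of coherence involves infinitely many extensions, some with vertices of large degree. These can be avoided under a completeness condition of the kind used by Newey and Powell (2003). Call a pair of rows $\{a,b\}$ *complete* if $E\{\xi(X_a)\mid X_b\}=0$ implies $\xi(X_a)=0$ for square integrable $\xi(X_a)$, and likewise with $a$ and $b$ exchanged. Under (1), this holds whenever $\sigma_{ab}\ne0$, by the Hermite expansion.

Let $\mathcal P$ be a set of complete pairs that covers every row. For each ordered pair $(a,b)$ with $\{a,b\}\in\mathcal P$, adjoin two rows drawn from the conditional distribution of $X_b$ given $X_a$. All these draws are independent given $\mathbf X$. Denote the resulting matrix by $\mathbf Y$, and its duplicate over the set of adjoined rows by $\mathbf Y^*$.

**Theorem 3.** [Finite criterion] Suppose that Condition A1 holds and that such a set $\mathcal P$ is given. Then $\mathbf X$ is coherent if and only if $\mathbf Y$ and $\mathbf Y^*$ are columnwise Markov. In that case Condition A2 holds, so that Theorem 1 applies, as does Theorem 2 under Conditions A3 and A4.

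A minimal cover has at most $p-1$ pairs, and then $\mathbf Y^*$ has at most $6p-4$ rows. For $p=2$, the conditional independences of one six-row matrix and one eight-row matrix therefore force normality.

## 4. EXAMPLES

Neither requirement suffices alone. The class of all distributions satisfies C1. If the rows are the partial sums of independent vectors with arbitrary positive densities, the row graph is a path and C2 holds. The next examples show why Conditions A1–A3 are imposed.

### 4.1 Positivity

Let the first two columns be independent and uniform on a linear subspace $C$ of $\mathbb F_2^p$, and let the third be their sum. The row graph equals the graph within each column, and duplication replaces $C$ by another subspace. The matrix is therefore coherent. If $C$ consists of the vectors of even weight in $\mathbb F_2^3$, then A2 holds, although the entries are binary and the columns are not mutually independent. Hence Corollary 1 fails without A1.

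### 4.2 Informative Entries

Let $c$ be a smooth positive density on $(-1,1)^p$ that is even in each coordinate and does not factor into two independent groups. Consider the density

$$c(x_{\cdot1})\,c(x_{\cdot2})\prod_{i=1}^p(1+x_{i1}x_{i2}/2).$$

The absolute values have independent columns. Given these, the signs are generated separately in each row, and within a column they are independent and fair. Thus all the graphs are those of the absolute values. Duplication preserves this description, so the matrix is coherent. It satisfies A1, A3, and A4. The normal scores within a column are uncorrelated but dependent, so Theorem 2 fails without A2.

### 4.3 Smoothness

Take two independent copies of an SMGM with connected graphs, and encode each pair of corresponding entries by a Borel bijection from $\mathbb R^2$ to $\mathbb R$. The result satisfies A1, A2, and A4, and it is coherent by Theorem 1. The maximal correlation of two dependent entries is attained on a two-dimensional space of centered functions, whereas this space is one-dimensional for a bivariate normal distribution. Hence Theorem 2 fails without A3.

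## 5. CONCLUSION

We have shown that normality and separability in the SMGM are consequences of two requirements on conditional independence. Under our conditions, a class of models with any other form of dependence between columns must give up one of them. Either its row graph can fail within individual columns, or the class is not closed under Markov combination.

Several questions remain. Our results concern exact conditional independence, and a quantitative version would be useful for assessing fit. The example in Section 4.1 suggests that, without positivity, further solutions come from linear structures over finite fields. We have not classified these.

## APPENDIX

All $\sigma$-fields are taken up to null sets. Condition A1 passes to submatrices and to duplicates. Under A1, Fubini's theorem gives the intersection property of conditional independence. Consequently the pairwise Markov property implies the global one (Lauritzen 1996, Theorem 3.7).

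**Lemma A.1.** Let $\mathbf Z$ satisfy A1 and be columnwise Markov. Suppose that $R$ separates $B$ from $B'$ in its row graph, and that $Z_B$ and $Z_{B'}$ are iid given $Z_R$. Then $Z_{B,j}\perp\!\!\!\perp Z_R\mid Z_{R,j}$ for every $j$.

*Proof.* By the global Markov property in column $j$, the blocks $Z_{B,j}$ and $Z_{B',j}$ are also iid given $Z_{R,j}$. For bounded $\theta$, computing $E\{\theta(Z_{B,j})\theta(Z_{B',j})\}$ in both ways gives

$$E\big[E\{\theta(Z_{B,j})\mid Z_R\}^2\big]=E\big[E\{\theta(Z_{B,j})\mid Z_{R,j}\}^2\big].$$

The second conditional expectation is an orthogonal projection of the first, so they are equal. ∎

For disjoint nonempty sets of rows $A$ and $B$, write $z$ and $w$ for values of $X_A$ and $X_B$, and $z_j$ and $w_j$ for their parts in column $j$. We use $\mu$ for the marginal and conditional distributions of either block. Let $r(z,w)$ be the density of $(X_A,X_B)$ with respect to $\mu(dz)\mu(dw)$, and let $r_j(z_j,w_j)$ be the analogous density in column $j$. By A1, we may choose both positive and finite. Put $k_j=r/r_j$.

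Call $(A,B)$ *regular* if $X_{B,j}\perp\!\!\!\perp X_A\mid X_{A,j}$ and $X_{A,j}\perp\!\!\!\perp X_B\mid X_{B,j}$ for all $j$. In terms of densities, this says that

$$\int k_j(z,w)\,\mu(dw\mid w_j)=\int k_j(z,w)\,\mu(dz\mid z_j)=1\quad\text{a.e.}\tag{A.1}$$

The operator $K_j\theta(z)=\int k_j(z,w)\theta(w)\mu(dw)$ is then a contraction in $L^\infty$ and in $L^2$, and it preserves constants. Define

$$F_j^{AB}=\{K_j\theta(X_A):\theta\text{ bounded}\},\qquad \mathcal D_j^{AB}=\sigma(F_j^{AB}).$$

**Lemma A.2.** Let $(A_m,B_m)$, $m=1,\dots,M$, be regular pairs, with repetitions allowed. Given $\mathbf X$, draw $W_1,\dots,W_M$ independently, with $W_m$ following the conditional distribution of $X_{B_m}$ given $X_{A_m}$. Stack them into $\mathbf W$. If $X_{\cdot j}\perp\!\!\!\perp\mathbf W\mid W_{\cdot j}$, then $E(f_1\cdots f_M\mid X_{\cdot j})$ is constant for all $f_m\in F_j^{A_mB_m}$.

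*Proof.* With respect to the product of the distribution of $X_{\cdot j}$ and the measures $\mu(dw_m)$, the density of $(X_{\cdot j},\mathbf W)$ is

$$\kappa(x,w)\prod_m r_j^{(m)}(x_{A_m},w_{mj}),\qquad \kappa(x,w)=E\Big\{\prod_m k_j^{(m)}(X_{A_m},w_m)\,\Big|\,X_{\cdot j}=x\Big\}.$$

By (A.1), $\kappa(x,\cdot)$ integrates to one against $\prod_m\mu(dw_m\mid w_{mj})$. It is therefore the conditional density of $\mathbf W$ given $(X_{\cdot j},W_{\cdot j})$. The hypothesis and the positivity of the $r_j^{(m)}$ imply that $\kappa(x,w)$ equals a function of $w$ alone, almost everywhere for the product measure. Integrating against $\prod_m\theta_m(w_m)\mu(dw_m)$ gives the claim. ∎

The next lemma does not involve matrices. For each $j=1,\dots,q$, let $\mathcal A_j$ and $\mathcal E_j$ be independent $\sigma$-fields. We identify random variables that differ by a constant. A linear space $\mathcal L$ of real random variables is *stable* if, for each $j$, every $h\in\mathcal L$ is the sum of an $\mathcal A_j$-measurable element $P_jh\in\mathcal L$ and an $\mathcal E_j$-measurable element. By independence this decomposition is unique, so $P_j$ is linear and idempotent.

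Let $\mathcal G_0(\mathcal L)$ be the span of the elements $M(P_jP_l-P_lP_j)h$, where $h\in\mathcal L$ and $M$ is a possibly empty product of the $P$'s. For $J\subseteq\{1,\dots,q\}$, put

$$\mathcal N_J=\bigcap_{j\in J}\mathcal A_j\ \cap\ \bigcap_{j\notin J}\mathcal E_j.$$

**Lemma A.3.** Let $\mathcal L$ be stable.

(a) Every element of $\mathcal G_0(\mathcal L)$ is normal. The $L^2$ closure $\mathcal G(\mathcal L)$ of its centered elements is stable, and each $P_j$ acts on it as an orthogonal projection.

(b) Every $h\in\mathcal L$ can be written as $g+\sum_Jn_J$, where $g\in\mathcal G(\mathcal L)$ and $n_J$ is $\mathcal N_J$-measurable.

(c) The space $\mathcal G(\mathcal L)$ and the $2^q$ fields $\mathcal N_J$ are mutually independent.

*Proof.* Write $\mathcal G_0$ and $\mathcal G$ for the two spaces. Choose representatives linearly, and let $\varphi(h)=Ee^{\mathrm ih}$. For $P=P_j$, independence gives

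$$\varphi(h)=\varphi(Ph)\,\varphi(h-Ph).\tag{A.2}$$

(a) Fix $h_0$ with $\varphi(h_0)\neq0$. In any finite-dimensional subspace containing $h_0$, the function $\varphi$ has a continuous logarithm $\psi$ near $h_0$. Write $\Delta_u\psi(h)=\psi(h+u)-\psi(h)$. In the following calculation the base point is near $h_0$ and the increments are small. Only finitely many images of a given finite-dimensional subspace occur, so the calculation stays in finite dimension.

By (A.2), $\Delta_u\Delta_v\psi=0$ if $Pu=u$ and $Pv=0$. For general $u$ and $v$, it follows that

$$\Delta_{Pu}\Delta_v\psi=\Delta_{Pu}\Delta_{Pv}\psi=\Delta_u\Delta_{Pv}\psi.$$

Thus a projection can be moved between any two arguments of $T(u,v,y)=\Delta_u\Delta_v\Delta_y\psi$. Let $P'=P_l$, and let $M^*$ be the product $M$ in reverse order. Then

$$\begin{aligned}T(MPP'u,v,y)&=T(PP'u,M^*v,y)=T(u,PM^*v,P'y)\\&=T(P'Pu,M^*v,y)=T(MP'Pu,v,y).\end{aligned}$$

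This is a finite-difference form of the argument that the center of a cubic form is commutative (Harrison 1975). It shows that $\Delta_v\Delta_y\psi$ is locally invariant under translation by $M(PP'-P'P)u$. Composing such translations, we obtain, for $g\in\mathcal G_0$ and small $t$,

$$\Delta_{tg}\Delta_v\Delta_y\psi=0\quad\text{near }h_0.\tag{A.3}$$

Take $h_0=0$, and let $v$ and $y$ be multiples of $g$. The continuous function $t\mapsto\psi(tg)$ has vanishing third differences near zero, so it is a polynomial of degree at most two there. A characteristic function that agrees near zero with an entire function agrees with it everywhere (Lukacs 1970, Chapter 7). Hence $g$ is normal.

From now on, we center the elements of $\mathcal G_0$. Then $P_jg=E(g\mid\mathcal A_j)$, and the rest of (a) follows by continuity in $L^2$.

(b) For $g\in\mathcal G_0$, let $m(g,h)=E(ge^{\mathrm ih})/\varphi(h)$. Divide (A.3) by $t$ and let $t\to0$. This shows that $m(g,\cdot)$ is locally affine on $\{\varphi\ne0\}$ in every finite-dimensional subspace. Since $m(g,0)=0$, we have

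$$m(g,h)=\mathrm i\beta(g,h)$$

on the connected component of the origin, for a bilinear form $\beta$ on $\mathcal G_0\times\mathcal L$. The form is real because $m(g,-h)=\overline{m(g,h)}$, and on $\mathcal G_0\times\mathcal G_0$ it is the covariance. Independence gives $m(Pg,h)=m(Pg,Ph)=m(g,Ph)$, so that

$$\beta(Pg,h)=\beta(g,Ph).\tag{A.4}$$

We claim that $\beta(\cdot,h)$ is bounded. Choose $s>0$ such that $\varphi$ has no zero on the segment from $0$ to $sh$, and let $g$ have unit variance. As long as $\varphi(sh+tg)$ is nonzero, its derivative in $t$ is $-\{s\beta(g,h)+t\}\varphi(sh+tg)$. The solution of this equation never vanishes, so

$$\varphi(sh+tg)=\varphi(sh)\exp\{-st\beta(g,h)-t^2/2\}\quad\text{for all }t.$$

Taking $t=-s\beta(g,h)$ and using $|\varphi|\le1$ yields $s^2\beta(g,h)^2\le-2\log|\varphi(sh)|$. This proves the claim.

Let $Sh\in\mathcal G$ be the Riesz representative of $\beta(\cdot,h)$. The linear map $S$ is the identity on $\mathcal G_0$, and it commutes with every $P_j$ by (A.4). Therefore $I-S$ commutes with the $P_j$ and annihilates $\mathcal G_0$. It follows that the $P_j$ commute with one another on the range of $I-S$, which is a subspace of the stable space $\mathcal L+\mathcal G$. Set $Q_j^J=P_j$ for $j\in J$ and $Q_j^J=I-P_j$ otherwise. Then (b) holds with $g=Sh$ and $n_J=Q_1^J\cdots Q_q^J(h-Sh)$.

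(c) Fix $J$ and a bounded $\mathcal N_J$-measurable variable $\nu_J$. The function $\chi(g)=E(\nu_Je^{\mathrm ig})/\varphi(g)$ is continuous on $\mathcal G$. Independence gives $\chi(g)=\chi(Q_j^Jg)$ for each $j$. Thus $\chi$ is invariant under translations in the closed span of the kernels of $Q_1^J,\dots,Q_q^J$ in $\mathcal G$.

A vector $e\in\mathcal G$ orthogonal to these kernels satisfies $P_je\in\{0,e\}$ for every $j$. By self-adjointness, it is orthogonal to each

$$M(P_jP_l-P_lP_j)Sh=M(P_jP_l-P_lP_j)h,$$

and so $e=0$. Hence $\chi$ is constant, that is, $E(\nu_Je^{\mathrm ig})=\varphi(g)E\nu_J$.

Finally, use the independence of $\mathcal A_j$ and $\mathcal E_j$ for $j=1,\dots,q$ in turn. With $g_J=Q_q^J\cdots Q_1^Jg$, we get

$$E\Big(e^{\mathrm ig}\prod_J\nu_J\Big)=\prod_JE(\nu_Je^{\mathrm ig_J})=\prod_J\varphi(g_J)\prod_JE\nu_J=\varphi(g)\prod_JE\nu_J.$$

This proves (c). ∎

We now construct a stable space from the likelihood.

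**Lemma A.4.** Assume A1. Suppose that each row $a$ belongs to a regular pair $(\{a\},B_a)$, and that the following hold for all $a$ and $j$.

(I) $X_{\cdot j}$ is independent of $\mathcal E_j=\bigvee_a\mathcal D_j^{aB_a}$.

(II) $X_{B_a,j}$ is independent of $\mathcal D_j^{B_aa}$.

(III) The conditional distribution of $X_{B_a,j}$ given $X_{aj}$ determines $X_{aj}$.

Then $\mathbf X$ has the representation (i)–(iii) of Theorem 1.

*Proof.* Let $\mathcal A_j=\sigma(X_{\cdot j})$. Fix $a$, write $B=B_a$, and define

$$L(w)=\log r(X_a,w),\qquad U_j(w)=\log r_j(X_{aj},w_j),\qquad V_j(w)=\log k_j(X_a,w).$$

Then $L=U_j+V_j$. These are Borel maps from the values $w$ into the Polish space of $\sigma(X_a)$-measurable variables with convergence in probability.

*Step 1: Measurability of the residual.* Regard $\mathcal D=\mathcal D_j^{aB}$ as a $\sigma$-field of sets of values $z$. Since $K_j\theta$ is $\mathcal D$-measurable, the integral of $k_j(z,w)\eta(z)\theta(w)$ against $\mu(dz)\mu(dw)$ is unchanged when a bounded $\eta$ is replaced by $E(\eta\mid\mathcal D)$. Under this product measure, $k_j$ therefore equals its conditional expectation given $\mathcal D$ and $w$. Thus $V_j(w)$ is an $\mathcal E_j$-measurable variable for almost every $w$.

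Exchanging the two blocks shows that the map $w\mapsto V_j(w)$ agrees almost everywhere with a $\mathcal D_j^{Ba}$-measurable map. The map $U_j$ depends only on $w_j$. By (II), if $W$ has the distribution $\mu$ of $X_B$, then $U_j(W)$ and $V_j(W)$ are independent random elements.

*Step 2: A stable space.* On an auxiliary probability space, let $W$ and $W'$ be independent with distribution $\mu$. By Step 1, $(U_j(W),V_j(W'))$ has the same distribution as $(U_j(W),V_j(W))$. Drawing from the conditional distribution of $W$ given the latter pair, evaluated at the former, produces $W''\sim\mu$ with

$$U_j(W'')=U_j(W),\qquad V_j(W'')=V_j(W')\quad\text{a.s.}\tag{A.5}$$

Start with an iid sequence $W_1,W_2,\dots$ from $\mu$. At each later stage, add one new independent $W'$, together with a variable $W''$ satisfying (A.5) for each earlier $W$ and each $j$. This gives a countable family, all of whose members have distribution $\mu$. For bounded $\theta$, the strong law and Fubini's theorem show that, for almost every realization of the family,

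$$\frac{\sum_{m\le M}\theta(W_{mj})\exp\{U_j(W_m)-U_j(W_1)\}}{\sum_{m\le M}\exp\{U_j(W_m)-U_j(W_1)\}}\longrightarrow E\{\theta(X_{B,j})\mid X_{aj}\}\quad\text{a.s.}\tag{A.6}$$

Fix a realization $\mathcal W$ for which all the relations (A.5) hold, every $V_j(w)$ is $\mathcal E_j$-measurable, and (A.6) holds for a countable measure-determining set of functions $\theta$. Let

$$\mathcal L_a=\operatorname{span}\{L(w)-L(\tilde w):w,\tilde w\in\mathcal W\}.$$

Any $w,\tilde w\in\mathcal W$ are combined with the same new point at some later stage. The resulting points satisfy $L(w'')-L(\tilde w'')=U_j(w)-U_j(\tilde w)$. Hence $\mathcal L_a$ is stable, with

$$P_j\{L(w)-L(\tilde w)\}=U_j(w)-U_j(\tilde w).\tag{A.7}$$

By (A.6) and (III), the space $P_j\mathcal L_a$ generates $\sigma(X_{aj})$.

*Step 3: The representation.* Let $h\in P_j\mathcal L_a$. Apply Lemma A.3(b) to $\mathcal L_a$, and then apply $P_j$. This gives

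$$h=P_jg+\sum_{J\ni j}n_J,\qquad g\in\mathcal G(\mathcal L_a).$$

If $|J|\ge2$, then $n_J$ is measurable with respect to each of two different columns, so it is constant by A1. Thus $h=P_jg+n_{\{j\}}$. The variable $P_jg$ is an $L^2$ limit of elements of $P_j\mathcal L_a$. It is therefore a function of $X_{aj}$, and so is $n_{\{j\}}$.

Let $G_{aj}$ be an orthonormal basis of $P_j\mathcal G(\mathcal L_a)$. Let $N_{aj}$ list the variables $n_{\{j\}}$ as $h$ runs through a countable spanning set of $P_j\mathcal L_a$. This gives (i). Lemma A.3(a) and (c), applied to the stable space $\sum_a\mathcal L_a$, give joint normality and (ii).

If $g$ is a coordinate of $G_{kl}$, then $P_jg$ lies in the closed span of $G_{kj}$, and $g-P_jg$ is independent of column $j$. Expanding $P_jg$ in the basis $G_{kj}$ gives (3). ∎

*Proof of Theorem 1.* Suppose that $\mathbf X$ is coherent. Applying Lemma A.1 to the duplicate of an extension shows that every extension satisfies (2), for every $R$ and $j$. In particular, all pairs $(A,B)$ are regular.

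The variables $W_m$ of Lemma A.2 occur as rows of an extension, obtained by duplicating over $A_1,\dots,A_M$ in turn. Taking $R$ to be these rows in (2) verifies the hypothesis of that lemma. Therefore every finite product of elements of the spaces $F_j^{AB}$ has constant conditional expectation given $X_{\cdot j}$. These elements are bounded, so the monotone class theorem shows that $X_{\cdot j}$ is independent of $\bigvee_{A,B}\mathcal D_j^{AB}$.

Let $B_a$ consist of all rows other than $a$. Then (I) and (II) hold, and (III) is A2. Lemma A.4 gives the representation.

Conversely, suppose that (i)–(iii) hold. Let $\mathcal H$ be the closed span of the coordinates of $\mathbf G$, and let $\mathcal H_R$ be that of $G_R$. Let $P_j$ now be the orthogonal projection onto the closed span of $G_{\cdot j}$. Equation (3) is equivalent to the statement that $P_j$ maps the closed span of each row onto that of its $j$th entry. Thus $\mathcal H_R$ is invariant under $P_j$, and the orthogonal projection $\Pi_R$ onto $\mathcal H_R$ commutes with $P_j$. For $g$ in the span of column $j$,

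$$E(g\mid G_R)=\Pi_Rg=P_j\Pi_Rg$$

lies in the closed span of $G_{R,j}$. By normality, $\mathbf G$ satisfies (2). So does $(N_{ij})$, whose columns are independent. By (i) and (ii), so does $\mathbf X$.

Let $R$ omit just the rows $i$ and $k$. By (2), the conditional distribution of $(X_{ij},X_{kj})$ given $X_{R,j}$ equals that given $X_R$. The latter is a product if $i$ and $k$ are not joined in the row graph. Hence $\mathbf X$ is columnwise Markov.

It remains to check that duplication preserves the representation. By (ii), it duplicates $\mathbf G$ and the columns $N_{\cdot j}$ independently of one another. The duplicate of $\mathbf G$ is Gaussian, with closed span $\mathcal H_R\oplus\mathcal H_R^\perp\oplus\mathcal H_R^\perp$. Extend $P_j$ by letting it act on both copies of $\mathcal H_R^\perp$. The extension is an orthogonal projection that maps the closed span of every old or new row onto that of its $j$th entry. Thus (3) holds again, and $\mathbf X$ is coherent. ∎

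*Proof of Theorem 2.* Sufficiency follows from Theorem 1, since (1) with unit variances satisfies (3). For necessity, take the representation constructed in Lemma A.4.

If $G_{aj}$ were empty, then $X_{aj}$ would be independent of the rest of its row, contrary to A4. Hence $P_j\mathcal G_0(\mathcal L_a)$ contains a standard normal variable. By (A.7), this variable is a finite linear combination of differences of the log density of column $j$, with the other entries fixed, plus a constant. By A3, it equals $g_{aj}(X_{aj})$ for a continuously differentiable function $g_{aj}$.

Suppose that $g_{aj}'(x_0)=0$. The density of $X_{aj}$ is positive and lower semicontinuous, so it is bounded below by some $c>0$ near $x_0$. For every $\epsilon>0$ and all sufficiently small $t>0$,

$$2ct\le P\{|g_{aj}(X_{aj})-g_{aj}(x_0)|\le\epsilon t\}\le2\epsilon t/\sqrt{2\pi},$$

which is impossible. Thus $g_{aj}$ is strictly monotone, and $g_{aj}(X_{aj})$ generates $\sigma(X_{aj})$. Any function of $X_{aj}$ independent of it is constant. Consequently $N_{aj}$ is trivial, and we may take $G_{aj}$ to be the single variable $g_{aj}(X_{aj})$.

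Let $\mathbf C_j=\operatorname{cov}(G_{\cdot j})$, and let $\mathbf D_{jl}$ be diagonal with entries $\operatorname{cov}(G_{aj},G_{al})$, $a=1,\dots,p$. Equation (3), used in both orders, gives

$$\operatorname{cov}(G_{\cdot j},G_{\cdot l})=\mathbf C_j\mathbf D_{jl}=\mathbf D_{jl}\mathbf C_l.\tag{A.8}$$

Together with its transpose, (A.8) yields $\mathbf C_j\mathbf D_{jl}^2=\mathbf D_{jl}\mathbf C_l\mathbf D_{jl}=\mathbf D_{jl}^2\mathbf C_j$. By A4, $\mathbf C_j$ is irreducible, so a diagonal matrix commuting with it is scalar. Hence $\mathbf D_{jl}^2$ is scalar.

By A4 again, the pairs $\{j,l\}$ with $\mathbf D_{jl}\ne\mathbf 0$ form a connected graph. Proceeding outward along a spanning tree, change the signs of the $g_{aj}$ so that $\mathbf D_{jl}$ is a positive multiple of the identity on every edge of the tree. Then (A.8) shows that all the $\mathbf C_j$ equal one matrix $\boldsymbol\Sigma$. Every $\mathbf D_{jl}$ now commutes with $\boldsymbol\Sigma$, so $\mathbf D_{jl}=\psi_{jl}\mathbf I$. The covariance of $\operatorname{vec}(\mathbf G)$ is therefore $\boldsymbol\Psi\otimes\boldsymbol\Sigma$, and it is nonsingular by A1. ∎

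*Proof of Theorem 3.* We first show that a complete regular pair $(a,b)$ satisfies (III). Let $\mathcal S\subseteq\sigma(X_{aj})$ be generated by the conditional distribution of $X_{bj}$ given $X_{aj}$. For bounded $\eta$, put $\xi=\eta(X_{aj})-E\{\eta(X_{aj})\mid\mathcal S\}$. Then $\xi$ is orthogonal to every bounded function of $X_{bj}$. Regularity gives $E(\xi\mid X_b)=E(\xi\mid X_{bj})=0$, and completeness gives $\xi=0$. Thus $\mathcal S=\sigma(X_{aj})$. In particular, A2 holds once all pairs in $\mathcal P$ are regular.

If $\mathbf X$ is coherent, all pairs are regular by Lemma A.1, so Theorem 1 applies. Its representation is preserved by duplication and by deletion of rows. Hence $\mathbf Y$ and $\mathbf Y^*$ have the representation and are columnwise Markov.

Conversely, suppose that $\mathbf Y$ and $\mathbf Y^*$ are columnwise Markov. In $\mathbf Y$, row $a$ separates the two copies of row $b$ attached to it. By Lemma A.1, every pair in $\mathcal P$ is regular. Applying Lemma A.1 to $\mathbf Y^*$ verifies the hypothesis of Lemma A.2, with each ordered pair listed twice. Since the spaces $F_j^{ab}$ contain the constants, we conclude that

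$$E(\text{product}\mid X_{\cdot j})\ \text{is constant}\tag{A.9}$$

for every product having at most two factors from each $F_j^{ab}$.

Fix $j$ and an ordered pair $(a,b)$. Write $F=F_j^{ab}$, and let $\bar F$ be its closure in $L^2$. We show that $\bar F$ contains all finite products of elements of $F$.

First, the variables $\eta(X_{aj})f$, with $\eta$ bounded and $f\in F$, span a dense subspace of $L^2(\sigma(X_a))$. Indeed, if $\xi(X_a)$ is orthogonal to all of them, then

$$\int\xi(z)k_j(z,w)\,\mu(dz\mid z_j)=0\quad\text{for almost all }(z_j,w).$$

Multiplying by $r_j(z_j,w_j)$ and integrating over $z_j$ gives $E\{\xi(X_a)\mid X_b\}=0$. Thus $\xi=0$. The same holds with $a$ and $b$ exchanged.

Next, take $f_1,f_2\in F$ and $f'\in F_j^{ba}$. By (A.9),

$$E(f_1f_2f'\mid X_{aj}=z_j,X_{bj}=w_j)=\iint f_1(z)f_2(z)f'(w)k_j(z,w)\,\mu(dz\mid z_j)\mu(dw\mid w_j)$$

is constant. Integrating against $\eta(w_j)\mu(dw_j)$ shows that $E\{f_1f_2K_j(\eta f')\mid X_{aj}\}$ is constant. By the density just proved and the continuity of $K_j$ in $L^2$, it follows that $E(f_1f_2f_3\mid X_{aj})$ is constant for all $f_1,f_2\in F$ and $f_3\in\bar F$.

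Let $\xi$ be $f_1f_2$ minus its orthogonal projection onto $\bar F$. For $f\in F$, the variable $E(\xi f\mid X_{aj})$ is constant and has mean zero. Hence $\xi$ is orthogonal to every $\eta(X_{aj})f$, and $\xi=0$. Thus $F\cdot F\subseteq\bar F$. The elements of $F$ are bounded, so $F\cdot\bar F\subseteq\bar F$, and all finite products lie in $\bar F$.

For each row $a$, choose one partner $b$ in $\mathcal P$ and set $B_a=\{b\}$. In (A.9), take one factor from each $F_j^{aB_a}$. By approximating one factor at a time in $L^2$, we may replace each factor by an arbitrary finite product from the same space. The monotone class theorem now gives (I). The same argument for the single space $F_j^{B_aa}$ gives (II), and (III) was shown at the outset. Lemma A.4 yields the representation, and Theorem 1 shows that $\mathbf X$ is coherent. ∎
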